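# Accessibility at nonzero velocity for mechanical control systems with a generic metric and arbitrary forces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lewis and Murray described the accessibility of affine connection control systems at zero velocity. Barbero Liñán treated velocities in the symmetric closure of the inputs, when the connection restricts to it. We study arbitrary velocities for a generic kinetic energy metric, in any conformal class and any dimension $n\ge2$. The metric is chosen first, and the results then hold for *every* family of smooth input vector fields. The system is accessible from each velocity that is linearly independent of some input. A single input makes the linearization controllable along almost every geodesic starting where that input is nonzero. On a compact manifold, the system is controllable if and only if the inputs have no common zero and are not all tangent to one complete geodesic. For analytic data we decide accessibility at every state. Under bracket generating assumptions, the accessibility results extend to systems with constraints or symmetries.

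## I. Introduction

Mechanical systems whose Lagrangian is the kinetic energy are naturally studied through a connection [5]. An **affine connection control system (ACCS)** $\Sigma=(Q,\nabla,\mathscr Y,U)$ consists of

- a connected manifold $Q$, here of dimension $n\geq2$,
- an affine connection $\nabla$,
- a family $\mathscr Y=\{Y_1,\dots,Y_r\}$ of vector fields, the **inputs** or **forces**,
- a control set $U\subset\mathbb R^r$, here a neighbourhood of $0$ that may be arbitrarily small.

Its trajectories satisfy
$$\nabla_{\gamma'}\gamma'=u^aY_a(\gamma).\tag{1.1}$$
Equivalently, $\gamma'$ is an integral curve of
$$Z^u=Z+u^aY_a^V,\tag{1.2}$$
where $Z$ is the geodesic spray and $Y^V$ is the vertical lift of $Y$.

Lewis and Murray [10] computed the accessibility distribution $\mathrm{Lie}(Z,\mathscr Y^V)$ at zero velocity from the symmetric closure $\mathrm{Sym}(\mathscr Y)$. Barbero Liñán [3] considered velocities in $\mathrm{Sym}(\mathscr Y)$, assuming that $\nabla$ restricts to this distribution. That paper asks for a description at all velocities without this assumption, and then for controllability results at nonzero velocity.

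We answer these questions for the Levi-Civita connection of a generic metric. Every conformal class contains a residual set of metrics for which the following statements hold **for every $\mathscr Y$**.

1. $\Sigma$ is accessible from every $v_q$ that is linearly independent of some $Y_a(q)$ (Theorem IV.3).
2. For each input $Y$, the $2n$ fields $Y^V,\mathrm{ad}_ZY^V,\dots,\mathrm{ad}_Z^{2n-1}Y^V$ form a basis at almost every $v_q$ with $Y(q)\neq0$. Hence $\Sigma$ is locally controllable along the corresponding geodesics (Theorem IV.5).
3. If $Q$ is compact, $\Sigma$ is controllable exactly when the inputs have no common zero and are not all tangent to one complete geodesic. For $U=\mathbb R^r$, the same condition characterizes small-time local controllability from every state (Theorem V.2).
4. If, in addition, no geodesic arc is tangent to all the inputs, one control steers any finite set of distinct states to any distinct targets (Theorem V.2).

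There are analytic metrics with the genericity property needed for one copy of the system. For such a metric and analytic inputs that do not all vanish at $q$, accessibility from $v_q$ is equivalent to
$$\dim\big(\mathbb Rv_q+\mathrm{Sym}(\mathscr Y)_q\big)\ge2,$$
cf. Theorem IV.4.

The order of the quantifiers is the main point. Genericity of controllability goes back to Lobry [11], and was proved for finite ensembles by Agrachev and Sarychev [2]. Agrachev and Kazandjian [1] treat a generic divergence-free drift with constant inputs on tori of dimension two or three. In these works the inputs are either perturbed or fixed before the generic set is chosen. Here they may be designed to defeat the given metric. Linear systems have no such property in dimension greater than two, since an input can always be placed in a proper invariant subspace of the drift.

The closest geometric results exclude two particular obstructions. A generic metric has no nontrivial totally geodesic submanifolds, by Murphy and Wilhelm [14] and Lytchak and Petrunin [13]. It has no nontrivial first integrals polynomial in the velocities, by Kruglikov and Matveev [8]. An invariant submanifold of (1.2) need not be of either kind, and a failure of linear controllability need not come from an invariant submanifold. We borrow from [13] the idea of counting jets along one geodesic. Perturbations that preserve a geodesic are a classical tool, see [6], and [9] for the conformal case. The new step is a count that eliminates the unknown force.

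Section II fixes the setting, which allows constraints and symmetries. Section III proves the genericity theorem on which the rest depends. Sections IV and V deal with accessibility and controllability, and Section VI contains examples.

All objects are of class $C^\infty$ unless they are said to be analytic. Controls are piecewise constant. Function spaces carry the compact-open $C^\infty$ topology. A function is **flat** at a point if its Taylor series there is zero.

## II. Notation and known results

### A. The systems under study

Fix a Riemannian metric $\mathbb G$ on $Q$, a subbundle $\mathcal D\subset TQ$ with orthogonal projection $P$, and a submersion $\pi\colon Q\to S$. The subbundle describes the velocity constraints. The submersion selects the variables on which a perturbation of the metric may depend. The Introduction refers to the **basic case** $\mathcal D=TQ$, $\pi=\mathrm{id}$.

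We write $\bar w=T\pi(w)$ and regard functions on $S$ as functions on $Q$. For $f\in C^\infty(S)$, let $\nabla^f$ be the Levi-Civita connection of $\mathbb G_f=e^{2f}\mathbb G$. The inputs are sections of $\mathcal D$, and $\Sigma$ is the system
$$P\nabla^f_{\gamma'}\gamma'=u^aY_a(\gamma),\qquad\gamma'\in\mathcal D.\tag{2.1}$$
This is the ACCS of the constrained connection [5], with state space $\mathcal D$. Its solutions for $u=0$ are called geodesics. We denote its drift by $Z=Z_f$ and the flow of $Z$ by $\varphi_t$. The formula for a conformal change of connection gives
$$Z_f=Z_0+W_f,\qquad W_f(w)=\big(|w|^2P\operatorname{grad}f-2\,df(w)\,w\big)^V.\tag{2.2}$$
Norms and gradients refer to $\mathbb G$, so $W_f$ is linear in $f$.

Most results use the following hypothesis, which holds in the basic case.

**(H)** *$\mathcal D$ is bracket generating, and $T\pi$ is injective on each $\mathcal D_q$.*

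It implies $\dim S\ge\operatorname{rank}\mathcal D\ge2$.

A state $v_q$ is **transversal** if $v_q$ and $Y_a(q)$ are linearly independent for some $a$. A nonconstant geodesic is **tangent to the inputs** if none of its velocities is transversal.

Let $\Sigma^N$ be the system on $\mathcal D^N$ formed by $N$ copies of $\Sigma$ with a common control. We keep the symbols $Z$, $Y^V$, $\varphi_t$ for it. A tuple $v=(v_1,\dots,v_N)$ with base points $q_i$ is **separated** if the points $\pi(q_i)$ are distinct. Let $\mathcal X_N$ be the open set of tuples for which $\bar v_1,\dots,\bar v_N\in TS$ are distinct. For $N=1$ both conditions are empty.

We shall use three elementary facts.

- **(F1)** If $v\in\mathcal X_N$, then $\varphi_t(v)$ is separated for small $t\ne0$.
- **(F2)** The flow of $Y^V$ is the fibrewise translation $w\mapsto w+sY$.
- **(F3)** For a section $X$ of $\mathcal D^N\to Q^N$, the field $[X^V,Z]$ projects to $X$.

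### B. Reachable sets

Let $\mathcal R(v,T)$, $\mathcal R(v,\le T)$ and $\mathcal R(v)$ be the sets reachable from $v$ at time $T$, up to time $T$, and at any time. The system is

- **accessible from $v$** if $\mathcal R(v,\le T)$ has nonempty interior for all $T>0$,
- **small-time locally controllable (STLC) from $v$** if $v\in\operatorname{int}\mathcal R(v,\le T)$ for all $T>0$,
- **controllable** if every $\mathcal R(v)$ is the whole state space.

An **invariant submanifold** is a nonempty connected embedded submanifold, not necessarily closed, to which $Z$ and all the $Y_a^V$ are tangent. The next lemma is Krener's argument [7].

**Lemma II.1.** *For every open set $\Omega\ni v$ and every $T>0$, the set $\mathcal R(v,\le T)\cap\Omega$ contains an invariant submanifold.*

*Proof.* Consider the maps that send $(t_1,\dots,t_l)$ to the point reached from $v$ by applying constant controls $u_1,\dots,u_l$ for these times. Restrict them to $t_i>0$, $\sum t_i<T$ and end points in $\Omega$. Choose such a map and a point where its rank is the largest among all these maps. Near that point the rank is constant, so the image of a small neighbourhood is a submanifold $M$.

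If some $Z^u$ were not tangent to $M$, appending a short arc with control $u$ would increase the rank. Thus all the $Z^u$ are tangent to $M$, and so are $Z$ and the $Y_a^V$. ∎

### C. Orbits and the symmetric closure

The symmetric product of two sections of $\mathcal D$ is $\langle X:Y\rangle=P(\nabla^f_XY+\nabla^f_YX)$. It satisfies
$$[X^V,[Z,Y^V]]=\langle X:Y\rangle^V.\tag{2.3}$$
We write $\mathrm{Sym}$ for the smallest real vector space of sections that contains $\mathscr Y$ and is closed under this product. We write $\mathrm{Lie}$ for the Lie algebra generated by $Z$ and the $Y_a^V$. A subscript denotes evaluation at a point.

**Theorem II.2** ([15], [16]). *For analytic data, the orbit $\mathcal O$ of $v$ under the flows of $Z$ and the $Y_a^V$ is a connected immersed submanifold with $T_w\mathcal O=\mathrm{Lie}_w$. The system is accessible from $v$ if and only if $\mathrm{Lie}_v=T_v\mathcal D$.*

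**Theorem II.3** ([10]). *The vertical vectors in $\mathrm{Lie}_{0_q}$ are exactly the vertical lifts of the vectors in $\mathrm{Sym}_q$.*

## III. Invariant one-forms

Invariant submanifolds and uncontrollable linearizations both produce a one-form that is preserved by the drift and annihilates the input. We show that generic metrics admit no nontrivial object of this kind. Hypothesis (H) is not needed here.

Given a covector $\lambda_v$ at $v\in\mathcal D^N$, define $J_i\in\mathcal D_{q_i}$ by
$$\lambda_v\big((w_1,\dots,w_N)^V\big)=\sum_i\mathbb G(J_i,w_i).\tag{3.1}$$

**Definition III.1.** An **obstruction** for $f$ in $\mathcal D^N$ consists of a section $Y$ of $\mathcal D$, a separated tuple $v$, and a one-form $\lambda$ defined near $v$, such that:

- (a) $L_Z\lambda=0$;
- (b) the function $(t,s)\mapsto\lambda(Y^V)\big(\varphi_t(v)+sY\big)$ is flat at $(0,0)$;
- (c) for some $i$, $\bar v_i\neq0$ and neither $\bar Y(q_i)$ nor $\bar J_i$ belongs to $\mathbb R\bar v_i$.

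In (b), $Y$ is evaluated at the base points of $\varphi_t(v)$. The function $f$ is **$N$-regular** if it has no obstruction in $\mathcal D^N$. It is **regular** if it is $N$-regular for all $N$.

Regularity does not refer to the inputs of any particular system.

**Theorem III.2.**

1. *The regular functions form a residual subset of $C^\infty(S)$.*
2. *Embed $S$ in a Euclidean space. There is $K=K(n,N)$ such that, for every $f_0\in C^\infty(S)$, the function $f_0+p$ is $N$-regular for almost every polynomial $p$ of degree at most $K$.*
3. *In the basic case with $Q$ compact, the metrics $\mathbb G$ for which $f=0$ is $1$-regular contain an open dense set.*

If $S$ is analytic, part 2 with an analytic embedding provides analytic $N$-regular functions.

The idea of the proof is as follows. Along a geodesic, the unknown force amounts to a fixed number $\rho$ of functions of $t$. The coefficients of $s^0,\dots,s^\rho$ in (b) give $\rho+1$ equations in $t$, and they involve only a finite jet of $\lambda$ at one point. When they are expanded to high order in $t$, the equations outnumber the unknowns. It remains to show that they are independent.

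### A. Reduction to finitely many equations

By relabelling we may take $i=1$ in (c). Fix a vector bundle chart of $\mathcal D^N\to Q^N$, with fibre $\mathbb R^\rho$. Put $k=\rho+1$, and let $m>k$ be an integer. Let $\mathcal P$ be the set of triples $(v,y,\lambda)$ in which

- $v$ is a separated tuple in the chart,
- $y\colon\mathbb R\to\mathbb R^\rho$ is a polynomial curve of degree at most $m$,
- $\lambda$ is a one-form whose coefficients in the chart are polynomials of degree at most $k-1$,
- $\bar v_1\ne0$, and neither $\bar y_1(0)$ nor $\bar J_1$ belongs to $\mathbb R\bar v_1$.

Here $y(0)$ is regarded as a vector in the fibre of $v$. The set $\mathcal P$ is open in a vector space and does not depend on $f$. Its dimension is $\rho(m+1)+c_0$, with $c_0$ independent of $m$.

For $f\in C^\infty(S)$, $(v,y,\lambda)\in\mathcal P$ and small $(t,s)$, set
$$\Gamma(t,s)=\varphi_{-t}\big(\varphi_t(v)+s\,y(t)\big),\qquad\Psi(t,s)=\lambda_{\Gamma(t,s)}\big(\partial_s\Gamma(t,s)\big).\tag{3.2}$$
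Note that $\Gamma(t,0)=v$ for all $t$. Let $\Psi_{jb}$ be the Taylor coefficient of $s^{j-1}t^b$ in $\Psi$, for $(j,b)$ in
$$\Lambda=\{(j,b):1\le j\le k,\ \ j<b\le m\}.$$
Since $|\Lambda|=(\rho+1)m-k(k+1)/2$, we can fix $m$ so large that
$$|\Lambda|>\dim\mathcal P.\tag{3.3}$$
These coefficients define a map
$$\mathbf\Psi\colon C^\infty(S)\times\mathcal P\to\mathbb R^\Lambda.$$
It is a smooth function of $(v,y,\lambda)$ and of the $(m+k)$-jets of $f$ at the points $\pi(q_i)$.

**Lemma III.3.** *If $f$ has an obstruction with $v$ in the chart and $i=1$, then $\mathbf\Psi(f,\cdot)$ has a zero in $\mathcal P$.*

*Proof.* First use in (3.2) the given form $\lambda$, and let $y(t)$ be the value of $Y$ at the base points of $\varphi_t(v)$. By (a) and (F2), $\Psi$ is the function in (b), so it is flat.

Now replace $\lambda$ by its Taylor polynomial of degree $k-1$ at $v$. Since $\Gamma(t,s)-v=O(s)$, this changes $\Psi$ by $O(s^k)$. Replacing $y$ by its Taylor polynomial of degree $m$ changes $\Psi$ by $O(t^{m+1})$. Neither change affects the coefficients $\Psi_{jb}$. The resulting triple is in $\mathcal P$ by (c). ∎

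### B. Independence of the equations

**Lemma III.4.** *At every point of $C^\infty(S)\times\mathcal P$, the derivative of $\mathbf\Psi$ with respect to $f$ is surjective.*

*Proof.* Let $\gamma_1$ be the geodesic with initial velocity $v_1$, and let $c=\pi\circ\gamma_1$. Since $c'(0)=\bar v_1\ne0$, a short arc of $c$ is embedded. By the last condition in the definition of $\mathcal P$, there are functions $\theta,x$ near $c(0)$ with
$$\theta(c(t))=t,\quad x(c(t))=0,\quad dx(\bar y_1(0))\neq0,\quad dx(\bar J_1)\ne0.$$
Given $(j,b)\in\Lambda$, put $a=b-j-1\ge0$. Choose $h\in C^\infty(S)$ with
$$h=\frac{\theta^ax^{j+1}}{j+1}\quad\text{near }c(0),$$
and $h=0$ near $\pi(q_2),\dots,\pi(q_N)$. This is possible because $v$ is separated. We differentiate (3.2) along $f+\varepsilon h$ at $\varepsilon=0$.

By (2.2) the perturbed drift is $Z+\varepsilon W_h$. As $dh$ vanishes along $c$, the trajectory $\varphi_t(v)$ does not depend on $\varepsilon$ for small $t$. Variation of constants therefore gives
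$$\partial_\varepsilon\Gamma(t,s)=-\int_0^tT\varphi_{-\sigma}\big(W_h(z)\big)\,d\sigma,\qquad z=\varphi_{\sigma-t}\big(\varphi_t(v)+sy(t)\big).\tag{3.4}$$

Write $x(z)$ and $\theta(z)$ for the values of $x$ and $\theta$ at the base point of the first entry $z_1$ of $z$. The function $x(z)$ vanishes for $s=0$ and for $\sigma=t$. Hence
$$x(z)=s(\sigma-t)\,\kappa(\sigma,t,s)$$
with $\kappa$ smooth. Moreover $\partial_\sigma x(z)=dx(\bar z_1)$. It follows that
$$\kappa(0,0,0)=dx(\bar y_1(0))\ne0,\qquad dx(\bar z_1)=O(s).$$
We also have $\theta(z)=\sigma+O(s)$ and $dh=\theta^ax^j\,dx+O(x^{j+1})$. Thus $dh(\bar z_1)=O(s^{j+1})$, and (2.2) yields
$$W_h(z)=s^j\sigma^a(\sigma-t)^j\,\kappa(\sigma,t,0)^j\,\xi(\sigma)+O(s^{j+1}).$$
Here $\xi(\sigma)$ is the vertical lift at $\varphi_\sigma(v)$ of $\big(|\gamma_1'(\sigma)|^2P\operatorname{grad}x,0,\dots,0\big)$.

Substituting $\sigma=t\eta$ in (3.4), we obtain
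$$\partial_\varepsilon\Gamma=s^jt^b\big(C\,\xi(0)+O(t)\big)+O(s^{j+1}),$$
where
$$C=-\kappa(0,0,0)^j\int_0^1\eta^a(\eta-1)^j\,d\eta\neq0.$$
All the remainders are smooth multiples of the indicated monomials, so they may be differentiated. In the chart,
$$\partial_\varepsilon\Psi=\lambda_\Gamma(\partial_s\partial_\varepsilon\Gamma)+(D\lambda\cdot\partial_\varepsilon\Gamma)(\partial_s\Gamma).$$
The second term is $O(s^j)$, and $\lambda_\Gamma=\lambda_v+O(s)$. Therefore
$$\partial_\varepsilon\Psi=j\,s^{j-1}t^b\big(C\,\lambda_v(\xi(0))+O(t)\big)+O(s^j).$$
By (3.1), $\lambda_v(\xi(0))=|v_1|^2\,dx(\bar J_1)\ne0$.

So $\partial_\varepsilon\Psi_{jb}\neq0$, while $\partial_\varepsilon\Psi_{j'b'}=0$ whenever $(j',b')$ precedes $(j,b)$ lexicographically. As $(j,b)$ runs over $\Lambda$, these derivatives form a triangular matrix with nonzero diagonal. ∎

### C. Proof of Theorem III.2

*Part 2.* Let $K\ge N(m+k+1)$, and let $E$ be the space of polynomials of degree at most $K$. By Hermite interpolation, $E$ realizes arbitrary $(m+k)$-jets at any $N$ distinct points of $S$. By Lemma III.4, the map
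$$E\times\mathcal P\to\mathbb R^\Lambda,\qquad(p,\omega)\mapsto\mathbf\Psi(f_0+p,\omega),$$
is a submersion. By (3.3), its zero set is empty or a submanifold of dimension less than $\dim E$. The projection of this set to $E$ is therefore null. Countably many charts cover $\mathcal D^N$, so Lemma III.3 gives the claim.

*Part 1.* For a compact set $\mathcal C\subset\mathcal P$, the functions $f$ for which $\mathbf\Psi(f,\cdot)$ has a zero in $\mathcal C$ form a closed set. It has empty interior by the preceding paragraph. By Lemma III.3, countably many such sets contain all the functions that are not regular.

*Part 3.* Take $N=1$ and $f=0$, use the chart of $TQ$ induced by coordinates on $Q$, and expand $\lambda$ about $v$. Then $\Psi_{jb}$ is a rational function of the $(m+k)$-jet of $\mathbb G$ at $q$ and of the $\dim\mathcal P-n$ parameters other than $q$. The conditions defining $\mathcal P$ are semialgebraic in these variables.

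By Lemma III.4, the equations $\Psi_{jb}=0$ define a semialgebraic set of codimension at least $|\Lambda|$. By (3.3), its projection $\mathcal B$ to the space of jets of metrics has codimension greater than $n$. Since $\mathcal B$ is semialgebraic, the same holds for its closure.

Cover $Q$ by finitely many compact subsets of charts. The metrics whose jets avoid the closure of $\mathcal B$ on these sets form an open set, which is dense by Thom's transversality theorem. They have no obstruction, by Lemma III.3. ∎

## IV. The accessibility distribution

### A. Invariant submanifolds

Let $\mathcal H_q$ be the orthogonal complement of $\mathcal D_q\cap\ker T\pi$ in $\mathcal D_q$. Under (H) we have $\mathcal H=\mathcal D$. The next result says that one force produces all the directions in $\mathcal H$.

**Proposition IV.1.** *Let $f$ be $N$-regular, $Y$ a section of $\mathcal D$, and $M\subset\mathcal D^N$ an embedded submanifold tangent to $Z$ and $Y^V$. Let $v\in M$ be separated, with $\bar v_i$ and $\bar Y(q_i)$ linearly independent for every $i$. Then*
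$$(\mathcal H_{q_1}\times\dots\times\mathcal H_{q_N})^V\subset T_vM.$$

*Proof.* Let $E_v=\{w:w^V\in T_vM\}$, and let $J=(J_1,\dots,J_N)$ be orthogonal to $E_v$. The functional (3.1) on vertical vectors vanishes on those tangent to $M$. It therefore extends to a covector $\lambda_v$ that annihilates $T_vM$.

Since $Z(v)\ne0$, there is a hypersurface $C\ni v$ transverse to $Z$, and hence to $M$. Choose a function $F$ on $C$ that vanishes on $M\cap C$ near $v$ and has differential $\lambda_v|_{T_vC}$ at $v$. Extend it so that $ZF=0$. Then $F$ vanishes on $M$ near $v$, and $dF(v)=\lambda_v$.

For small $(t,s)$ the point $\varphi_t(v)+sY$ lies in $M$, where $Y^VF=0$. Thus $(Y,v,dF)$ satisfies (a) and (b). Condition (c) must fail, so $\bar J_i\in\mathbb R\bar v_i$ for every $i$.

The flow of $Y^V$ locally preserves $M$. By (F2), $E_{v+sY}=E_v$ for small $s$. The same argument at $v+sY$ gives $\bar J_i\in\mathbb R(\bar v_i+s\bar Y(q_i))$. For $s\neq0$ the two lines are different, so $\bar J_i=0$. Hence $J_i\perp\mathcal H_{q_i}$. As this holds for every $J\perp E_v$, the claim follows. ∎

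**Corollary IV.2.** *Assume (H) and let $f$ be $N$-regular. An invariant submanifold $M\subset\mathcal D^N$ is open if it contains a tuple $v\in\mathcal X_N$ whose entries are all transversal.*

*Proof.* For each $i$, the vectors $c\in\mathbb R^r$ with $c^aY_a(q_i)\in\mathbb Rv_i$ form a proper subspace. So some $Y=c^aY_a$ is independent of every $v_i$. By (F1), after moving slightly along $Z$ we may assume that $v$ is separated.

Proposition IV.1 then applies at all points of $M$ near $v$. There $X^V$ is tangent to $M$ for every section $X$ of $\mathcal D^N$. So are the fields $[X^V,Z]$ and their iterated brackets. By (F3) and (H), these project onto $TQ^N$. Hence $T_vM=T_v\mathcal D^N$. ∎

In the basic case, $M$ may be the tangent bundle of a totally geodesic submanifold. Thus the generic absence of such submanifolds in dimensions $2,\dots,n-1$, known from [13], [14], holds in each conformal class.

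### B. Accessibility at arbitrary velocity

**Theorem IV.3.** *Assume (H) and let $f$ be $N$-regular. For every family of inputs, $\Sigma^N$ is accessible from every tuple in $\mathcal X_N$ with transversal entries. In particular, if $f$ is $1$-regular, $\Sigma$ is accessible from every transversal state.*

*Proof.* These tuples form an open set $\Omega$. Apply Lemma II.1 to $\Omega$, and then Corollary IV.2. ∎

For analytic data the remaining states can also be decided.

**Theorem IV.4.** *Assume (H), let all the data be analytic, and let $f$ be $1$-regular.*

1. *Let $v\neq0$, and let $\gamma$ be the maximal geodesic with $\gamma'(0)=v$. If $\gamma$ is tangent to the inputs, then $\dim\mathrm{Lie}_v\le2$. Otherwise $\mathrm{Lie}_v=T_v\mathcal D$.*
2. *If some $Y_a(q)\ne0$, then $\Sigma$ is accessible from $v\in\mathcal D_q$ if and only if $\dim(\mathbb Rv+\mathrm{Sym}_q)\ge2$.*

The only states not covered are the rest states at common zeros of the inputs, where $\mathrm{Lie}_v=0$.

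*Proof.* Let $\mathcal O$ be the orbit of $v$, as in Theorem II.2.

1\. If $\gamma$ is not tangent to the inputs, $\mathcal O$ contains a transversal state. It is then open by Corollary IV.2. If $\gamma$ is tangent to the inputs, the set of all vectors $c\gamma'(t)$ is preserved by the flows of $Z$ and the $Y_a^V$. It contains $\mathcal O$ and is the smooth image of a surface, so $\dim\mathcal O\le2$.

2\. The orbit contains a nonzero vector. By part 1, it is either open or of dimension at most two. By (2.3), $\mathrm{Lie}_v$ contains the nonzero vertical subspace $\mathrm{Sym}_q^V$. By (F3), its projection to $T_qQ$ contains $\mathbb Rv+\mathrm{Sym}_q$. If this space has dimension at least two, then $\dim\mathcal O\ge3$, and $\mathcal O$ is open.

Otherwise $\mathrm{Sym}_q=\mathbb RY_a(q)$ contains $v$, so $0_q\in\mathcal O$ by (F2). Since $\operatorname{rank}\mathcal D\ge2$, Theorem II.3 shows that $\mathcal O$ is not open. ∎

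### C. Controllability along geodesics

The generators of the accessibility algebra in [3] include the brackets $\mathrm{ad}_Z^lY^V$. In the unconstrained case, the first $2n$ of these already suffice at almost every state where $Y$ is nonzero.

**Theorem IV.5.** *Assume (H) and let $f$ be $1$-regular. Let $Y$ be any section of $\mathcal D$, put $B_l=\mathrm{ad}_Z^lY^V$, and let $d$ be the dimension of the manifold $\mathcal D$. For almost every $v_q$ with $Y(q)\ne0$:*

1. *The span of $B_0,\dots,B_{d-1}$ at $v_q$ contains $\mathrm{ad}_Z^lX^V(v_q)$ for all $l\geq0$ and all sections $X$ of $\mathcal D$.*
2. *If $\mathcal D=TQ$, then $B_0,\dots,B_{2n-1}$ form a basis at $v_q$. The system with the single input $Y$ satisfies $\varphi_T(v_q)\in\operatorname{int}\mathcal R(v_q,T)$ for every $T>0$ for which $\varphi_T(v_q)$ is defined.*

*Proof.* For $1\le\ell\le d$, let $A_\ell$ be the set where $B_0,\dots,B_{\ell-1}$ are independent and $B_\ell$ belongs to their span $E$. These Borel sets cover the states with $Y(q)\neq0$. Let $A'_\ell$ consist of the Lebesgue density points $v_q\in A_\ell$ that are neither parallel nor orthogonal to $Y(q)$. Then $A_\ell\setminus A'_\ell$ is null, and every point of $A'_\ell$ is a density point of $A'_\ell$. Fix $v\in A'_\ell$.

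A smooth function that vanishes on $A_\ell'$ near $v$ is flat at $v$. Otherwise its lowest Taylor term would make it nonzero near $v$ on an open cone, contrary to density.

Complete $B_0,\dots,B_{\ell-1}$ to a local frame. Let $\mathcal E$ be the module of germs of vector fields whose components along the added fields are flat at $v$. A field with values in $E$ on $A'_\ell$ belongs to $\mathcal E$. In particular $B_\ell\in\mathcal E$. The Leibniz rule then gives $[Z,\mathcal E]\subset\mathcal E$, so all the $B_l$ belong to $\mathcal E$.

Let $\lambda_v$ annihilate $E_v$. Extend it along a hypersurface $C\ni v$ transverse to $Z$ so that it annihilates $E$. Then transport it by $\varphi_t$ to a one-form $\lambda$ with $L_Z\lambda=0$. We have
$$Z^l\big(\lambda(Y^V)\big)=\lambda(B_l),$$
and the restriction of the right-hand side to $C$ is flat at $v$ for every $l$. In flow-box coordinates this says that $\lambda(Y^V)$ is flat at $v$.

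Thus (a) and (b) hold, and (c) must fail. By (H), $J\in\mathbb Rv$. But $\mathbb G(J,Y(q))=\lambda_v(B_0)=0$ and $\mathbb G(v,Y(q))\ne0$, so $J=0$. Consequently $E_v$ contains all vertical vectors.

This holds at every point of $A'_\ell$. Hence $X^V\in\mathcal E$ for every section $X$, and then $\mathrm{ad}_Z^lX^V\in\mathcal E$. This proves part 1.

If $\mathcal D=TQ$, the fields $X^V$ and $[Z,X^V]$ span $TTQ$, which gives the basis. The differential at $u=0$ of the end-point map, composed with $\varphi_{-T}$, is
$$u\mapsto\int_0^Tu(t)\,(\varphi_t^*Y^V)(v)\,dt.$$
A covector annihilating its image annihilates $(\varphi_t^*Y^V)(v)$ for all $t\in[0,T]$. It then annihilates the derivatives $B_l(v)$ at $t=0$, so it is zero. The differential is therefore onto. The inverse function theorem on a $2n$-dimensional space of controls finishes the proof. ∎

**Remark IV.6.** One can keep the metric fixed and let $f$ be a potential. The drift is then $Z_0-(P\operatorname{grad}f)^V$. The proof of Lemma III.4 is unchanged, with $-1$ in place of $|\gamma_1'|^2$. Parts 1 and 2 of Theorem III.2 and Theorems IV.3 and IV.5 therefore hold for any metric and a generic potential.

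### D. Systems with symmetry

Let a Lie group $G$, with Lie algebra $\mathfrak g$, act freely and properly on $Q$ by isometries of $\mathbb G$. Take $\mathcal D=TQ$ and let $\pi\colon Q\to Q/G$ be the quotient map. Every $\mathbb G_f$ is then invariant, and $\mathcal H$ is the horizontal distribution of the mechanical connection. The momentum map $\mathbb J\colon TQ\to\mathfrak g^*$ has components $\mathbb J_\xi(v)=\mathbb G_f(v,\xi_Q)$.

The inputs need not be invariant. The components conserved by $\Sigma$ correspond to
$$\mathfrak k=\{\xi\in\mathfrak g:\mathbb G(\xi_Q,Y_a)\equiv0\text{ for all }a\}.$$
Under the hypotheses below, these conservation laws are the only obstruction to accessibility.

**Theorem IV.7.** *In this setting, let the data be analytic, $\mathcal H$ bracket generating, and $f$ $1$-regular. If $v\in T_qQ$, and $\bar v$ and $\bar Y_a(q)$ are linearly independent for some $a$, then*
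$$\mathrm{Lie}_v=\bigcap_{\xi\in\mathfrak k}\ker d\mathbb J_\xi(v).$$

*Proof.* We have $d\mathbb J(Z)=0$ and $d\mathbb J(X^V)=\mathbb J(X)$ for every vector field $X$. This gives the inclusion $\subset$.

Let $M$ be a small neighbourhood of $v$ in its orbit. By Proposition IV.1, $X^V$ is tangent to $M$ for every section $X$ of $\mathcal H$. These fields span the vertical part of $\ker d\mathbb J$. The fields $[X^V,Z]$ and their brackets are tangent to $M$, lie in $\ker d\mathbb J$, and project onto $TQ$. Hence $\ker d\mathbb J\subset TM$ along $M$.

It follows that $\mathbb J|_M$ has constant rank. After shrinking $M$, its image is a submanifold. Let $A$ be the tangent space of this image at $\mathbb J(v)$, so that $T_vM=(d\mathbb J)^{-1}(A)$.

Moreover $M$ contains a neighbourhood of $v$ in its level set of $\mathbb J$, and this level set submerses onto $Q$. Since the $Y_a^V$ are tangent to $M$, we get $\mathbb J(Y_a(q'))\in A$ for all $a$ and all $q'$ near $q$. By analyticity, these covectors span the annihilator of $\mathfrak k$. This proves the other inclusion. ∎

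## V. Controllability

Throughout this section we assume (H) and

**(V)** *$Q$ is compact, and $Z$ preserves a smooth positive density on $\mathcal D$.*

The Liouville density serves when $\mathcal D=TQ$. An invariant density also exists when $\mathcal D=\mathcal H=\mathbb J^{-1}(0)$ is the zero momentum level of Section IV-D, because $\mathbb J$ is a conserved submersion.

The fields $Z^u$ are complete, since speeds grow at most linearly. Reversing time in (2.1) shows that $v$ can be steered to $w$ if and only if $-w$ can be steered to $-v$, in the same time.

The following lemma is a form of the recurrence argument of Lobry [12] and Bonnard [4]. We include the proof because no rank condition is assumed.

**Lemma V.1.** *Let $\mathcal X\subset\mathcal D^N$ be connected, with $-\mathcal X=\mathcal X$. If $\mathcal R(v)$ has nonempty interior for every $v\in\mathcal X$, then any point of $\mathcal X$ can be steered to any other.*

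*Proof.* Consider the group generated by the flows of the $Z^u$, $u\in U$. An orbit with an interior point is open. Since $\mathcal X$ is connected, it lies in one orbit $\mathcal O$. For $v,w\in\mathcal X$, put
$$A=\operatorname{int}\mathcal R(v),\qquad B=-\operatorname{int}\mathcal R(-w).$$
These are nonempty open subsets of $\mathcal O$, and every point of $B$ can be steered to $w$.

The forward flows of the $Z^u$ preserve $A$ and its closure $\operatorname{cl}A$. The sets on which all $N$ energies are bounded by a constant are $Z$-invariant and have finite volume. By Poincaré's theorem, recurrent points are dense in $A$. If $z\in A$ and $\varphi_{t_j}(z)\to z$ with $t_j\to\infty$, then for $t>0$
$$\varphi_{-t}(z)=\lim_j\varphi_{t_j-t}(z)\in\operatorname{cl}A.$$
So the forward flow of $-Z$ also preserves $\operatorname{cl}A$. For $u\in U$ and small $\varepsilon>0$ we have $-\varepsilon u\in U$, and
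$$-Z^u=\varepsilon^{-1}Z^{-\varepsilon u}+(1+\varepsilon^{-1})(-Z).$$
By the Lie–Trotter formula, the forward flow of $-Z^u$ preserves $\operatorname{cl}A$ as well. Thus $\mathcal O\subset\operatorname{cl}A$, and the open set $B$ meets $A$. ∎

**Theorem V.2.** *Assume (H) and (V), and let $\mathscr Y$ be any family of inputs.*

1. *Let $f$ be $1$-regular. Then $\Sigma$ is controllable if and only if the inputs have no common zero and no nonconstant geodesic $\mathbb R\to Q$ is tangent to them.*
2. *Let $f$ be $N$-regular. If the inputs have no common zero and no nonconstant geodesic arc is tangent to them, then $\Sigma^N$ can be steered between any two points of $\mathcal X_N$.*
3. *If $U=\mathbb R^r$, the transfers in parts 1 and 2 can be made in arbitrarily short time. For $1$-regular $f$, the condition in part 1 is then equivalent to STLC from every state.*

*Proof.* 1. At a common zero $q$ we have $\mathcal R(0_q)=\{0_q\}$. Suppose next that $Y_a(\gamma(t))=c_a(t)\gamma'(t)$ along a complete geodesic. The trajectories from $\gamma'(0)$ are then the curves $\gamma(\theta(t))$ with $\theta''=u^ac_a(\theta)$. Their velocities lie in the smooth image of a surface. In both cases some reachable set has empty interior.

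Conversely, assume the condition and let $v\ne0$. Suppose that no $\varphi_t(v)$ with $t\ge0$ is transversal. The energy level of $v$ is compact, and the nontransversal states form a closed set. An $\omega$-limit point of $v$ would therefore define a complete geodesic tangent to the inputs, which is excluded.

Hence $v$ can be steered to a transversal state. A rest state can be steered to a nonzero velocity, because the inputs have no common zero. By Theorem IV.3 every $\mathcal R(v)$ has nonempty interior. Lemma V.1 applies with $\mathcal X=\mathcal D$.

2\. The tuples that are not separated form a finite union of closed submanifolds of codimension $\dim S\ge2$. So the separated tuples form a connected dense set, and $\mathcal X_N$ is connected.

Let $v\in\mathcal X_N$. By Lemma II.1, $\mathcal R(v)\cap\mathcal X_N$ contains an invariant submanifold $M$. Take a point of $M$, and a combination $Y=c^aY_a$ that is nonzero at its $N$ base points. Moving slightly along $Y^V$ gives a tuple $z\in M$ with nonzero entries.

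For each $i$, the small times $t$ at which the $i$-th entry of $\varphi_t(z)$ is transversal form an open set. It is dense because no geodesic arc is tangent to the inputs. Hence $M$ contains a tuple with transversal entries, and $M$ is open by Corollary IV.2. Lemma V.1 applies with $\mathcal X=\mathcal X_N$.

3\. We treat both cases together, with $N=1$ in the first. Let $v,w\in\mathcal X_N$. By (F1), after an arbitrarily short free motion forward from $v$ and backward from $w$, we may assume that both are separated. The rest tuples $o_v,o_w$ with the same base points then belong to $\mathcal X_N$.

Choose $z\in\mathcal X_N$ with transversal entries. By Theorem IV.3, the open sets
$$A^+=\operatorname{int}\mathcal R(z,\le1),\qquad A^-=-\operatorname{int}\mathcal R(-z,\le1)$$
are nonempty, so they meet the dense set $\mathcal X_N$. Fix a control that steers $o_v$ into $A^-$, and one that steers a point of $A^+$ to $o_w$.

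Each control defines a diffeomorphism of $\mathcal D^N$. So the first steers a neighbourhood of $o_v$ into $A^-$, and the second reaches a neighbourhood of $o_w$ from $A^+$. Passing through $z$, we can steer $\varepsilon v$ to $\varepsilon w$ within a time $T$ that is independent of small $\varepsilon>0$.

If $\gamma(t)$ is such a trajectory, with control $u(t)$, then $\gamma(t/\varepsilon)$ is a trajectory with control $\varepsilon^{-2}u(t/\varepsilon)$. It joins $v$ to $w$ within time $\varepsilon T$.

In particular, the condition in part 1 implies STLC from every state. The converse follows from the first paragraph of the proof. ∎

## VI. Examples

The first two systems are those considered in [3]; see also [5].

### A. Planar body with a fixed thruster

Let $Q=\mathbb S^1\times\mathbb R^2$, with coordinates $(\theta,x,y)$ and the flat kinetic energy metric. Keep only the thrust through the centre of mass,
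$$Y=\cos\theta\,\partial_x+\sin\theta\,\partial_y.$$
Then $\theta'$ is constant, and the system is accessible from no state. So the genericity assumption cannot be dropped.

By Theorem III.2 there are arbitrarily small regular functions $f$ on $Q$. For $\mathbb G_f$, the system is accessible from every velocity not parallel to $Y$, and its linearization is controllable along almost every geodesic. The same $f$ works for every other nowhere vanishing input.

### B. Rolling disk with one input

Let $Q=\mathbb R^2\times\mathbb T^2$, with coordinates $(x,y,\theta,\psi)$. For a disk of radius $R$, the constraint distribution is spanned by
$$X_1=R\cos\theta\,\partial_x+R\sin\theta\,\partial_y+\partial_\psi,\qquad X_2=\partial_\theta.$$
Together with $[X_2,X_1]$ and $[X_2,[X_2,X_1]]$, these fields span $TQ$. Thus (H) holds for $\pi=(\theta,\psi)$.

With the usual metric and the single input $X_1$ or $X_2$, one of the two angular velocities is constant. Now take a regular $f(\theta,\psi)$, which preserves the translation symmetry. By Theorem IV.3, any nowhere vanishing section of $\mathcal D$ makes the system accessible in the six-dimensional space $\mathcal D$, from every velocity not parallel to it.

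### C. Articulated body at zero angular momentum

Let $Q=SO(3)\times\mathbb T^l$ describe the attitude and the $l$ joint angles of a freely floating body. Suppose that the metric is $SO(3)$-invariant and that its horizontal distribution $\mathcal H$ is bracket generating. Internal torques give inputs in $\mathcal H$, and (H) and (V) hold for $\mathcal D=\mathcal H$ and $S=\mathbb T^l$.

Torques at two different joints are independent at every point, so no geodesic arc is tangent to both. For a regular function $f$ of the joint angles, Theorem V.2 shows that any two joints control the whole zero momentum level, whatever the value of $l$.

### D. The exceptional sets

For any metric, an input can be chosen tangent to a short geodesic arc. With bounded controls, motions that start along the arc stay on it for a short time. So transversality cannot be omitted from Theorem IV.3.

A nonzero input $Y$ can also be chosen orthogonal to such an arc. If $H$ is the kinetic energy, then $dH(B_l)=Z^l\big(\mathbb G_f(v,Y)\big)$ vanishes along the arc for all $l$. So "almost every" cannot be replaced by "every" in Theorem IV.5.

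## VII. Conclusions and future work

### A. Conclusions

For a generic metric in any conformal class, the questions raised in [3] have answers that are valid for all inputs at once. Accessibility follows from the independence of two vectors (Theorem IV.3), and it is decided at every state for analytic data (Theorem IV.4). Without constraints, one input gives a controllable linearization along almost every geodesic starting where it is nonzero (Theorem IV.5). On compact manifolds with an invariant density, common zeros and tangent geodesics are the only obstacles to controllability (Theorem V.2). All of this rests on Theorem III.2.

### B. Future work

The results do not cover every connection, and the proof exhibits no explicit regular metric. The jet order required by (3.3) is large, so a practical curvature test for regularity would be useful. It also remains to study controllability for constrained systems without an invariant density, and local controllability along the exceptional geodesics of Theorem IV.5.
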